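# The Price of Equal Constituencies in Fully Proportional Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monroe rule differs from the Chamberlin–Courant rule in one respect: all $K$ winners must represent equally many voters. We determine what this requirement costs in two settings, assuming $\mathrm{P}\ne\mathrm{NP}$ for the hardness results.

For complete ballots over $m\ge K^2$ candidates and Borda satisfaction, the best polynomial-time approximation ratio for the Monroe rule is $1-\Theta(\log K/K)$. Thus the harmonic number in the guarantee of Skowron, Faliszewski and Slinko cannot be removed, although the Chamberlin–Courant rule admits ratio $1-1/(K+1)$. If constituencies may exceed their quota by a sufficiently small fixed fraction $\varepsilon$, then $\log K$ is replaced by $\log(1/\varepsilon)$.

For truncated ballots that list $P\ge K$ candidates, with $t=PK/m\ge1$ fixed, the approximation threshold is exactly $1-1/(et)$. As $K$ grows, $1/(et)$ is also the worst-case fraction of voters who must be assigned to a candidate they did not list. Under the Chamberlin–Courant rule this fraction is at most $e^{-t}$. We also find the exact threshold when the quota is relaxed by any fixed factor.

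## 1 Introduction

We study how much voters lose when all members of a committee must represent equally many of them. Suppose that $n$ voters rank $m$ candidates, $K$ candidates are elected, and each voter is assigned to one of the winners. The Chamberlin–Courant rule [2] and the Monroe rule [8] both maximize the voters' total satisfaction with their representatives. The first puts no restriction on the sizes of the constituencies, whereas the second requires each to have $n/K$ voters.

Skowron, Faliszewski and Slinko [13] showed that, for Borda satisfaction, a greedy procedure approximates the Monroe rule with ratio
$$1-\frac{K-1}{2(m-1)}-\frac{H_K}{K},$$
where $H_K$ is the $K$-th harmonic number. They called it Algorithm A, and it is now known as Greedy Monroe.

The first error term vanishes as the number of candidates grows. The second looks like a defect of the method, since the algorithm never revises a decision and builds its last constituencies from whichever voters are left. Indeed, the guarantee in [13] for the Chamberlin–Courant rule had a similar logarithm, which was later removed [9]. Truncated ballots show another gap between the rules. In the bounds of [13], the share of voters assigned to an unlisted candidate decays exponentially with the ballot length for Chamberlin–Courant, but only polynomially for Monroe.

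Are these gaps caused by the algorithms, or are they the price of equal constituencies? We show that they are the price of equal constituencies. There are electorates in which every assignment pays this price. There are also electorates in which some assignment avoids almost all of it, but finding such an assignment is NP-hard.

### 1.1 Our Results

We let each winner represent at most $\lambda n/K$ voters, where $\lambda=1+\varepsilon\ge1$. The Monroe rule is the case $\lambda=1$.

1. For complete ballots, Borda satisfaction and $m\ge K^2$, it is NP-hard to approximate the Monroe rule within $1-c\ln K/K$, for an absolute constant $c>0$ (Theorem 3 and Corollary 4). In this range the error of Greedy Monroe is therefore optimal up to a constant factor.

2. In the same setting, for each sufficiently small fixed rational $\varepsilon>0$, the best polynomial-time ratio is $1-\Theta(\log(1/\varepsilon)/K)$ unless $\mathrm P=\mathrm{NP}$ (Corollary 4 and Theorem 6). The implied constants are absolute.

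3. Suppose that each voter lists $P\ge K$ candidates. Put $t=PK/m$ and
$$f_\lambda(t)=\begin{cases}e^{-t}&\text{if }t\le\lambda,\\[2pt] \dfrac{\lambda}{t}\,e^{\,t/\lambda-t-1}&\text{if }t\ge\lambda.\end{cases}$$
A greedy algorithm assigns all but a fraction $f_\lambda(t)+1/P$ of the voters to candidates they listed (Theorem 8). For fixed rational $\lambda$ and $t$, the term $f_\lambda(t)$ is best possible (Theorem 5), and the approximation threshold is exactly $1-f_\lambda(\max\{t,1\})$ unless $\mathrm P=\mathrm{NP}$ (Corollary 9). Note that $f_1(t)=1/(et)$ for $t\ge1$.

Theorem 8 also gives a guarantee for $P<K$, but we do not determine the threshold there.

### 1.2 Related Work

Winner determination is NP-hard for both rules [7, 11]. The capacity model and the two greedy algorithms that we build on come from [13]. The second of them, Algorithm GM, extends an algorithm of Lu and Boutilier [7]. For truncated Monroe elections with $P=K\to\infty$ and fixed $t\ge1$, the guarantee of [13, Proposition 10] tends to $1-2/(3\sqrt t)$. We improve this to the optimal $1-1/(et)$.

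The closest results concern the Chamberlin–Courant rule. Munagala, Shen and Wang [9] obtain ratio $1-1/(K+1)$ for Borda satisfaction and show that it is essentially optimal unless $\mathrm{NP}=\mathrm{ZPP}$. Like them, we use the equal set sizes in Feige's coverage instances [4]. Skowron and Faliszewski [12] prove that the greedy algorithm has ratio $1-e^{-\max\{t,1\}}$ for uncapacitated coverage when each element lies in at least $P$ sets. This is the first branch of our formula. The second branch is caused by the capacities.

Faliszewski and Talmon [3] interpolate between the two rules by bounding the ratio of the largest constituency to the smallest. Brill, Faliszewski, Sommer and Talmon [1] run Greedy Monroe with a schedule of unequal constituency sizes. Section 4.1 applies their idea, with an explicit schedule, to a model that has upper bounds only.

Summing an imbalance over all levels of a tree is a familiar way to bound transport distances from below; see, for example, Kloeckner [6]. The new ingredient in our main reduction is that the imbalances at every node of the tree are the residuals of one and the same hard system of linear equations.

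## 2 Preliminaries

**Instances and assignments.** An instance has $n$ voters, a set $A$ of $m$ alternatives, a committee size $K$ with $2\le K\le m$, and an integer capacity $C\ge n/K$. An *assignment* $\Phi$ maps the voters to at most $K$ alternatives, each of which receives at most $C$ voters. We write
$$\lambda=KC/n,\qquad \varepsilon=\lambda-1,\qquad \kappa=n/C=K/\lambda,$$
and call $\varepsilon$ the *slack*. Monroe instances have slack $0$, and Chamberlin–Courant instances have $C=n$. For $\varepsilon\le1$ we put
$$\Lambda=\ln\min\{K,1/\varepsilon\},$$
so that $\Lambda=\ln K$ for Monroe instances.

**Complete ballots.** A voter assigned to the alternative in position $j$ of her ranking has *dissatisfaction* $j-1$ and *Borda satisfaction* $m-j$. We write $\operatorname{dis}(\Phi)$ for the average dissatisfaction. Approximation ratios refer to total satisfaction.

**Truncated ballots.** Each voter lists exactly $P$ alternatives, and $t=PK/m$. A voter is *covered* if she is assigned to an alternative that she listed. The *coverage* of an assignment is the fraction of covered voters. Under *truncated Borda satisfaction*, as in [13], a covered voter receives her Borda satisfaction and an uncovered voter receives $0$.

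**Computational issues.** For a given committee, an optimal assignment can be computed by network flow [13, Proposition 8]. We reduce from two problems, each NP-hard for every fixed $\eta\in(0,1/10]$.

**Definition 1** (Gap-3Lin, Håstad [5]). We are given a system of equations of the form $x+y+z=b$ modulo $2$. In a yes-instance, some valuation violates at most an $\eta$ fraction of the equations. In a no-instance, every valuation violates at least a $1/2-\eta$ fraction.

**Definition 2** (Gap-Cover, Feige [4]; see also [9]). We are given a family $\mathcal F$ of subsets of a set $U$, and an integer $k$. In a yes-instance, some $k$ members of $\mathcal F$, each of size $|U|/k$, partition $U$. In a no-instance, any $k$ members leave at least a $1/e-\eta$ fraction of $U$ uncovered.

## 3 Hardness of Approximation

### 3.1 Complete Ballots

The logarithm arises because the same loss can be incurred at many scales.

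**Lemma 1.** *Suppose that, for each $\ell=0,\dots,h$, at least $3^{h-\ell}Y$ voters have dissatisfaction at least $3^\ell M$. Then the total dissatisfaction is at least $\frac23(h+1)3^hMY$.*

*Proof.* Charge a voter $\frac23 3^\ell M$ for each $\ell\le h$ such that her dissatisfaction is at least $3^\ell M$. Since $\sum_{\ell=0}^{L}\frac23 3^\ell\le3^L$, nobody is charged more than her dissatisfaction. Each $\ell$ contributes at least $\frac23 3^hMY$. ∎

We first give an example in which this happens for reasons of parity.

**Proposition 2.** *For all $K\ge2$ and $m\ge2K$, there is a Monroe instance in which every assignment satisfies $\operatorname{dis}(\Phi)\ge m\log_3K/(12K)$.*

*Proof.* Let $n=2K$, $C=2$ and $h=\lfloor\log_3K\rfloor$. Take two complete ternary trees of height $h$. At each leaf place one voter and $M=\lfloor m/(2\cdot3^h)\rfloor\ge m/(4\cdot3^h)$ alternatives. Place the remaining voters, whose number is even, at one leaf. A voter ranks first the alternatives at her leaf, then the others below its parent, and so on up to the root. All other alternatives follow.

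Every node has an odd number of voters below it, so some constituency has exactly one member below it. There are $2\cdot3^{h-\ell}$ nodes of height $\ell$, so at least $3^{h-\ell}$ constituencies are split between two such nodes. In each of them, some member is assigned outside her subtree of height $\ell$ and has dissatisfaction at least $3^\ell M$. By Lemma 1 the total dissatisfaction is at least $(h+1)m/6$. Dividing by $n=2K$ gives the claim. ∎

This example says nothing about approximation, because the optimum suffers the same loss. We now add alternatives that can repair the parities, in such a way that repairing them at any scale requires solving a hard problem.

**Theorem 3.** *Let $c_0=1/1350$. For each $\delta\in(0,c_0)$ there is $\varepsilon_0>0$ such that the following holds for each fixed rational $\varepsilon\in[0,\varepsilon_0]$. Given an instance with complete ballots, slack $\varepsilon$ and $m\ge K^2$, it is NP-hard to distinguish between these cases:*

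- *some assignment has $\operatorname{dis}(\Phi)\le\delta\Lambda m/K$;*
- *every assignment has $\operatorname{dis}(\Phi)\ge c_0\Lambda m/K$.*

*Proof.* Take an instance of Gap-3Lin with $\eta=\delta/6$. Replace it by $q$ copies on disjoint sets of variables, where $q$ is a large constant such that $q\varepsilon$ is an integer. Then list every equation twice, and call the two copies *twins*. These operations preserve the gap. Let $E$ be the resulting number of equations.

**Rows.** Let $d_x$ be the number of occurrences of variable $x$, which is even. Let $D_x$ be the least power of two with $D_x\ge2d_x$. We create one *main row* for each equation. For each variable $x$ we also create $r_x=(D_x-d_x)/2$ *auxiliary rows* $x+x=0$.

Write row $\rho$ as $\sum_xa_{\rho x}x=b_\rho$, where $b_\rho\in\{0,1\}$ and the integer $a_{\rho x}$ counts occurrences. Then
$$\sum_xa_{\rho x}\le3,\qquad\sum_\rho a_{\rho x}=D_x,\qquad \frac{d_x}2\le r_x<\frac{3d_x}2 .$$
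Since $\sum_xd_x=3E$, the number $R$ of rows satisfies $E\le R\le6E$.

The auxiliary rows always hold modulo $2$. Their purpose is to exclude fractional solutions. Let $\|y\|$ be the distance from $y$ to the nearest integer. We claim that, for a no-instance, all real numbers $\xi_x$ satisfy
$$\sum_\rho\Big\|\frac{b_\rho}2-\sum_xa_{\rho x}\xi_x\Big\|\ge\frac E5. \tag{1}$$
To see this, let $\sigma_x$ be an integer nearest to $2\xi_x$, so that $|\xi_x-\sigma_x/2|=\|2\xi_x\|/2$. If $\sigma$ violates a main row $\rho$ modulo $2$, the triangle inequality gives
$$\frac12\le\Big\|\frac{b_\rho}2-\sum_xa_{\rho x}\xi_x\Big\|+\sum_x\frac{a_{\rho x}}2\|2\xi_x\|.$$
Sum over the violated main rows, of which there are at least $2E/5$. The last terms add up to at most $\sum_x\frac{d_x}{2}\|2\xi_x\|\le\sum_xr_x\|2\xi_x\|$. This is the contribution of the auxiliary rows to (1), which proves the claim.

**Parameters.** Let $h=\lceil\log_3E\rceil$ if $\varepsilon=0$, and $h=\lfloor\log_3(1/(150\varepsilon))\rfloor$ otherwise. Taking $q$ large and $\varepsilon_0$ small ensures that $h\ge6/\delta>4$. Put
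$$C=\max_xD_x,\qquad\kappa=3^h\sum_\rho\Big(2+\frac{b_\rho}2\Big),\qquad K=(1+\varepsilon)\kappa,\qquad M=3K.$$
Every $D_x$ divides $C$. Because of the twins and the $q$ copies, $\kappa$ is an integer divisible by $q$, so $K$ is an integer. We have
$$2R\,3^h\le\kappa\le15E\,3^h,\qquad K-\kappa\le E/10,\qquad K\le3R\,3^h. \tag{2}$$
If $\varepsilon=0$, then $3^h\le K\le15\cdot9^h$. If $\varepsilon>0$, then $150\cdot3^h\le1/\varepsilon<450\cdot3^h$, and $K\ge1/\varepsilon$ because $\varepsilon\kappa$ is a positive integer. In both cases $h\le\Lambda\le3h$.

**The election.** Fix a complete ternary tree of height $h$. For each row $\rho$ and leaf $w$, the *cell* $(\rho,w)$ contains $(2+b_\rho/2)C$ voters and $M$ *ordinary* alternatives. Thus $n=\kappa C$ and the slack is $\varepsilon$. For a node $v$, the *cluster* $(\rho,v)$ is the union of the cells $(\rho,w)$ over the leaves $w$ below $v$.

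For each variable $x$ and leaf $w$, there are $D_x/2$ *special* alternatives of type $(x,w)$. Each has $a_{\rho x}C/D_x$ *supporters* in cell $(\rho,w)$ for every $\rho$, and hence exactly $C$ supporters in total. A cell has to supply at most $3C/2$ supporters, so we can choose them so that no voter supports two alternatives.

A voter in cell $(\rho,w)$ ranks the alternatives in the following order, with ties broken arbitrarily:

1. the special alternative that she supports, if any;
2. the not yet ranked ordinary alternatives of $(\rho,v)$, as $v$ moves from $w$ to the root;
3. if $\rho$ is a main row, the ordinary alternatives of its twin;
4. everything else.

There are $R\,3^hM$ ordinary alternatives and fewer than $6E\,3^h\le R\,3^hM$ special ones. By (2),
$$M/3\le m/K\le M. \tag{3}$$
In particular $m\ge K^2$. The construction takes polynomial time.

**Yes-instances.** Let the $0/1$ valuation $\sigma$ violate at most $\eta E$ equations. Select all special alternatives of types $(x,w)$ with $\sigma_x=1$, and assign their supporters to them. Cell $(\rho,w)$ retains
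$$\frac C2\Big(4+b_\rho-\sum_xa_{\rho x}\sigma_x\Big)$$
voters. Form as many constituencies of size $C$ from them as possible, using the cell's own alternatives. Every voter assigned so far has dissatisfaction at most $M$. The cells of satisfied rows are now exhausted, and each cell of a violated row retains a group of $C/2$ voters.

Process each violated row from the leaves upwards. At a node of height $\ell\ge1$, three groups arrive from the children. Merge two of them into a constituency, give it an unused alternative from the cell of one of the two, and pass the third group up. The merged voters have dissatisfaction at most $3^\ell M$. The group that survives at the root is merged in the same way with the one from the twin row, which is also violated. These voters have dissatisfaction at most $2\cdot3^hM$.

No cell uses more than three of its alternatives. All constituencies are full, so we use $\kappa\le K$ alternatives. The merging costs at most $(h+1)3^hMC$ for each violated row. Since $n\ge2E\,3^hC$, we get
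$$\operatorname{dis}(\Phi)\le M+\frac{\eta E(h+1)3^hMC}{n}\le(1+\eta h)M\le\frac{\delta hM}3\le\frac{\delta\Lambda m}K.$$

**No-instances.** Fix any assignment and a height $\ell\in\{0,\dots,h\}$. For a node $v$ of height $\ell$, let $k_{\rho,v}$ be the number of selected ordinary alternatives in cluster $(\rho,v)$. Define $\xi^v_x$ so that $D_x\xi_x^v$ is the number of selected special alternatives of types $(x,w)$ with $w$ below $v$. Put
$$\Delta_{\rho,v}=3^\ell\Big(2+\frac{b_\rho}2\Big)-k_{\rho,v}-\sum_xa_{\rho x}\xi^v_x .$$

At most $Ck_{\rho,v}$ voters of the cluster are assigned to its ordinary alternatives. At most $C\sum_xa_{\rho x}\xi_x^v$ of them are assigned to special alternatives that they support. Hence at least $C\max\{\Delta_{\rho,v},0\}$ voters of the cluster have dissatisfaction at least $3^\ell M$.

Since $3^\ell$ is odd,
$$\Delta_{\rho,v}\equiv\frac{b_\rho}2-\sum_xa_{\rho x}\xi_x^v\pmod 1.$$
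Applying (1) at each of the $3^{h-\ell}$ nodes gives $\sum_{\rho,v}|\Delta_{\rho,v}|\ge3^{h-\ell}E/5$. On the other hand, $\sum_\rho a_{\rho x}=D_x$ shows that $\sum_{\rho,v}\Delta_{\rho,v}$ equals $\kappa$ minus the number of selected alternatives. By (2), this is at least $-E/10$. Therefore
$$\sum_{\rho,v}\max\{\Delta_{\rho,v},0\}=\frac12\sum_{\rho,v}\big(|\Delta_{\rho,v}|+\Delta_{\rho,v}\big)\ge\frac{3^{h-\ell}E}{20}.$$
Lemma 1 now applies with $Y=CE/20$. Using $n\le15E\,3^hC$ and (3), we obtain
$$\operatorname{dis}(\Phi)\ge\frac{(h+1)3^hMCE}{30n}\ge\frac{hM}{450}\ge\frac{\Lambda m}{1350K}.\qquad∎$$

**Corollary 4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for each fixed rational slack $\varepsilon\in[0,\varepsilon_0]$, it is NP-hard to approximate Borda satisfaction within $1-c\Lambda/K$, even when $m\ge K^2$. For the Monroe rule this ratio is $1-c\ln K/K$.*

*Proof.* Apply Theorem 3 with $\delta=c=c_0/3$. In the first case of that theorem, an algorithm with this ratio returns an assignment with $\operatorname{dis}(\Phi)\le(\delta+c)\Lambda m/K<c_0\Lambda m/K$. It therefore distinguishes the two cases. ∎

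### 3.2 Truncated Ballots

For truncated ballots we use a different obstruction. A unanimous bloc takes up many seats, and the remaining voters have too little in common to be covered by the seats that are left.

**Theorem 5.** *Fix rational $\lambda\ge1$ and $t>0$, and let $\delta\in(0,1/2)$. Consider instances with truncated ballots in which $KC=\lambda n$, $PK=tm$ and $P\ge K\ge1/\delta$.*

*(a) In some of these instances, every assignment has coverage at most $1-f_\lambda(t)+\delta$.*

*(b) If $\delta<f_\lambda(\max\{t,1\})$, it is NP-hard to distinguish instances that admit coverage $1$ from those in which every assignment has coverage at most $1-f_\lambda(\max\{t,1\})+\delta$.*

*Proof.* Put $\beta=\min\{1,\lambda/t\}$ and $\theta=1-(1-\beta)/\lambda\in(0,1]$. Then $\theta t=t$ for $t\le\lambda$, and $\theta t=1+t-t/\lambda\ge1$ for $t\ge\lambda$. Consequently
$$\beta e^{-\theta t}=f_\lambda(t),\qquad\beta e^{-\max\{1,\theta t\}}=f_\lambda(\max\{t,1\}). \tag{4}$$

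We start with (b). Let $(U,\mathcal F,k)$ be an instance of Gap-Cover with $\eta=\delta/6$. We may assume that $k$ exceeds any given constant, since otherwise exhaustive search applies. We may also assume that $U$ has a fractional cover of weight at most $k$, since linear programming tests this and every yes-instance has one.

It follows that, for every subset of $U$, some member of $\mathcal F$ covers at least a $1/k$ fraction of it. Any $yk\le k$ sets can thus be extended to $k$ sets while multiplying the uncovered fraction by at most $e^{-(1-y)}$. So in a no-instance, any $yk$ sets leave uncovered a fraction of at least
$$(1/e-\eta)\,e^{1-y}\ge e^{-y}-\delta/2. \tag{5}$$

**The election.** Let $r$ be a large constant integer, and let
$$K=\lfloor k/\theta\rfloor,\qquad g=\lfloor rK/t\rfloor-r-1 .$$
Let $B$ be the least integer with $B\ge\max\{K,|\mathcal F|\}$ for which $B/t$ is an integer. Put $P=rB$ and $m=PK/t$.

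The alternatives are the members of $\mathcal F$, $g$ groups of $B$ *decoys* each, and $P$ *bloc alternatives*. Their number is at most $(1+g+r)B\le m$. We add alternatives that nobody lists to bring it to $m$.

A *type* is a pair $(v,H)$, where $v\in U$ and $H$ is a set of $r$ decoy groups. The number of types, $T=|U|\binom gr$, is polynomial. Write $\lambda=\lambda_1/\lambda_2$ with positive integers $\lambda_1,\lambda_2$, and set $C=\lambda_1T$ and $n=\lambda_2KT$.

There are $(K-k)C$ *bloc voters*, who list the bloc alternatives. The other $n'=n-(K-k)C$ voters are *scattered*. From $k/K\ge\theta$ and $n\le KC$ we get
$$\beta n\le n'\le kC.$$
As $T$ divides $n'$, we can divide the scattered voters equally among the types. A voter of type $(v,H)$ lists the sets containing $v$ and fills the rest of her ballot with decoys from the groups in $H$.

**Yes-instances.** Select the $k$ sets of the partition and $K-k$ bloc alternatives. Each set receives $n'/k\le C$ voters, and everybody is covered.

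**No-instances.** Let $W$ be the set of selected alternatives other than the bloc alternatives. If $|W|>k$, then at least $(|W|-k)C$ bloc voters are uncovered, while any $|W|-k$ members of $W$ cover at most that many scattered voters. So there is always $W'\subseteq W$ with $|W'|\le k$ such that the number of uncovered voters is at least the number of scattered voters who list no member of $W'$.

Suppose that $W'$ contains $yk$ members of $\mathcal F$. It then meets at most $(1-y)k$ decoy groups. The fraction of choices of $H$ that avoid these groups is at least
$$\binom{g-(1-y)k}{r}\Big/\binom gr\ge e^{-(1-y)\theta t}-\delta/2. \tag{6}$$
To justify (6), fix $r>\theta t$. As $k\to\infty$ we have $g/k\to r/(\theta t)$, so the left side tends to $(1-(1-y)\theta t/r)^r$. This in turn tends to $e^{-(1-y)\theta t}$ as $r\to\infty$. Both limits are uniform in $y\in[0,1]$, so it suffices to choose first $r$ and then the lower bound on $k$.

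The two coordinates of a uniformly random type are independent. By (5) and (6), the fraction of scattered voters who list no member of $W'$ is at least
$$e^{-y-(1-y)\theta t}-\delta\ge e^{-\max\{1,\theta t\}}-\delta.$$
Since $n'\ge\beta n$, part (b) follows from (4).

For (a), use the same construction with $|U|=1$, $\mathcal F=\emptyset$ and any large $k$. Then $y=0$, and the first identity in (4) gives the claim. ∎

## 4 Algorithms

We now give algorithms that match these lower bounds.

### 4.1 Algorithm S (Complete Ballots)

For zero slack, Greedy Monroe already matches Corollary 4. With positive slack, we use the spare seats to make the last constituencies smaller.

Algorithm S runs for $j=K,K-1,\dots,1$. Let $u_j$ be the number of unassigned voters at the start of step $j$, and put
$$s_j=\min\Big\{C,\Big\lceil\frac{2u_j}{j+1}\Big\rceil\Big\}\le u_j.$$
If $u_j>0$, the algorithm chooses an unused alternative and $s_j$ unassigned voters so that their total dissatisfaction with it is minimal. It assigns these voters to that alternative. For Monroe instances $s_j=C$ throughout, and this is Greedy Monroe.

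**Theorem 6.** *For complete ballots and slack $\varepsilon\in[0,1]$, Algorithm S computes in polynomial time an assignment with*
$$\operatorname{dis}(\Phi)\le K+(4\Lambda+6)\frac mK.$$
*If $m\ge K^2$, its approximation ratio for Borda satisfaction is $1-O((1+\Lambda)/K)$.*

*Proof.* If $u_j\le jC$, then $s_j\ge u_j/j$, and so $u_{j-1}\le(j-1)C$. Thus $u_j\le jC$ for all $j$. In particular $u_0=0$, so every voter is assigned.

Consider step $j$, with $i=K-j$ alternatives used and $u_j>0$. Let $q=\lfloor(m-i)(s_j-1)/u_j\rfloor+1\le m-i$. By averaging, some unused alternative is among the $q$ best unused alternatives of at least $u_jq/(m-i)>s_j-1$ unassigned voters. Their dissatisfaction with it is at most $i+q-1\le K+2m/(j+1)$. The total dissatisfaction is therefore at most $nK+2m\Sigma$, where summation by parts gives
$$\Sigma=\sum_{j=1}^K\frac{s_j}{j+1}=\frac{n}{K+1}+\sum_{j=1}^{K-1}\frac{u_j}{(j+1)(j+2)}. \tag{7}$$
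The $j$-th term of the last sum is at most $C/(j+2)$, so $\Sigma\le C(1+\ln K)$.

Now let $\varepsilon>0$ and $d=K-\kappa\ge\varepsilon K/2$. We claim that
$$u_j\le\frac{Cj(j+1)}{4d}\quad\text{for all }j.$$
Let $j^*$ be the largest $j$ with $2u_j/(j+1)\le C$, which exists because $u_1\le C$. Each step before $j^*$ assigns $C$ voters. So for $j\ge j^*$ we have $u_j=C(j-d)\le Cj^2/(4d)$. Whenever $2u_j/(j+1)\le C$, we have $u_{j-1}\le u_j(j-1)/(j+1)$. This carries both that condition and the claim from $j$ to $j-1$, and the claim follows.

By the claim, each term of the last sum in (7) is at most $C/(2\varepsilon K)$. The terms with $j\le\varepsilon K$ thus contribute at most $C/2$. The others contribute at most $C\int_{\varepsilon K}^Kdx/x=C\ln(1/\varepsilon)$.

In all cases $\Sigma\le C(\Lambda+3/2)$. Since $C\le2n/K$, the bound on $\operatorname{dis}(\Phi)$ follows. For the ratio, note that the optimal average satisfaction is at most $m-1$, and that $K\le m/K$ when $m\ge K^2$. ∎

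### 4.2 Algorithm GM (Truncated Ballots)

For $S\subseteq A$, let $z(S)$ be the largest number of voters that can be matched to members of $S$ that they list, with at most $C$ voters per alternative. Algorithm GM starts from $S=\emptyset$ and, $K$ times, adds an alternative that maximizes the new value of $z$. It then takes a maximum matching and places the remaining voters in the unused capacity.

A direct averaging argument has a weakness: the unmatched voters may have filled their ballots with alternatives that are already selected and full. In that case, however, they can trade places with the voters matched to those alternatives. This enlarges the pool from which a new constituency can be drawn, and the next lemma shows how far the larger pool compensates.

**Lemma 7.** *Let $S\subsetneq A$ and $u=\kappa-z(S)/C$. Some alternative $a\notin S$ satisfies*
$$\frac{z(S\cup\{a\})-z(S)}C\ge\min\Big\{1,\ \frac{\min\{uP,\ \kappa(P-\kappa+u)\}-\kappa}m\Big\}.$$

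*Proof.* Fix a maximum matching $\Phi$ for $S$, and let $R_0$ be the set of its $uC$ unmatched voters. Suppose that $a_1,\dots,a_{j-1}$ and $R_{j-1}$ are defined. If another member of $S$ is listed by at least $C$ voters of $R_{j-1}$, call it $a_j$ and put $R_j=R_{j-1}\cup\Phi^{-1}(a_j)$. Let the process end with $T=\{a_1,\dots,a_\tau\}$ and $R=R_\tau$.

We claim that, for each $X\subseteq R_j$ with $|X|\le C$, there is a matching that leaves $X$ unmatched, agrees with $\Phi$ outside $R_j$, and gives each alternative as many voters as $\Phi$ does. For $j=0$, take $\Phi$ itself.

For $j\ge1$, let $X_1=X\cap\Phi^{-1}(a_j)$ and $X_0=X\setminus X_1$. At least $C-|X_0|\ge|X_1|$ voters of $R_{j-1}\setminus X_0$ list $a_j$. Let $Y$ consist of $|X_1|$ of them, and apply the inductive hypothesis to $X_0\cup Y$. In the resulting matching, the voters of $X_1$ are still matched to $a_j$. Replacing them by $Y$ proves the claim.

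The claim has two consequences.

- No voter of $R$ lists a member of $S$ that is not full under $\Phi$. Otherwise we could free that voter and enlarge the matching. In particular all members of $T$ are full, so $|R|=(u+\tau)C$ and $0\le\tau\le\kappa-u$.
- If $a\notin S$ is listed by $b$ voters of $R$, then adding $a$ increases $z$ by at least $\min\{C,b\}$.

Each voter of $R$ lists at least $P-\tau$ alternatives outside $T$. There are at most $\kappa$ full alternatives in $S\setminus T$, and each is listed by fewer than $C$ voters of $R$. So the ballots of $R$ contain at least
$$C\big((u+\tau)(P-\tau)-\kappa\big)$$
entries outside $S$. The function $(u+\tau)(P-\tau)$ is concave in $\tau$. Its values at $\tau=0$ and $\tau=\kappa-u$ are $uP$ and $\kappa(P-\kappa+u)$. Averaging over the at most $m$ alternatives outside $S$ proves the lemma. ∎

**Theorem 8.** *For truncated ballots with $P\ge\kappa$, and in particular with $P\ge K$, Algorithm GM achieves coverage at least*
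$$1-f_\lambda(t)-\frac1P.$$
*For $P<\kappa$, it achieves coverage at least*
$$\frac P\kappa\Big(1-f_{K/P}\Big(\frac{\kappa K}m\Big)\Big)-\frac1\kappa .$$

*Proof.* Put $Q=\max\{P,\kappa\}$, $\mu=\min\{P,\kappa\}$ and $p=Q/m$. Since
$$\kappa(P-\kappa+u)-uP=(\kappa-u)(P-\kappa),$$
the inner minimum in Lemma 7 equals $Q(u-\kappa+\mu)$. Let $u_i$ be the value of $u$ after $i$ iterations, and put
$$y_i=p\,(u_i-\kappa+\mu-\kappa/Q).$$
The sequence $y_i$ is nonincreasing, $y_0\le p\mu$, and Lemma 7 gives
$$y_{i+1}\le y_i-p\min\{1,y_i\}.$$

We show that $y_K\le p\mu f_{K/\mu}(pK)$. We may assume that $y_K>0$. Let $\psi(y)=\ln y$ for $0<y\le1$, and $\psi(y)=y-1$ for $y\ge1$. This function is increasing and concave, with $\psi'(y)=1/\min\{1,y\}$. Hence $\psi(y_{i+1})\le\psi(y_i)-p$. As $\ln y\le\psi(y)$, we obtain
$$y_K\le e^{\psi(p\mu)-pK}=p\mu\,f_{K/\mu}(pK).$$
The coverage is therefore at least
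$$1-\frac{u_K}\kappa\ge\frac\mu\kappa\big(1-f_{K/\mu}(pK)\big)-\frac1Q.$$
The two bounds in the theorem are the cases $\mu=\kappa$ and $\mu=P$. ∎

As an example, take the Monroe election with $K=460$ and $m=6000$ considered in [13]. By Theorem 8, ballots of length $416$ always suffice to cover $90\%$ of the voters. A unanimous electorate shows that length $414$ is necessary.

**Corollary 9.** *Fix rational $\lambda\ge1$ and $t>0$, and consider instances with truncated ballots that have these parameters and $P\ge K$. Unless $\mathrm P=\mathrm{NP}$, the supremum of the approximation ratios achievable in polynomial time is $1-f_\lambda(\max\{t,1\})$. This holds both for coverage and for truncated Borda satisfaction.*

*Proof.* If $K$ is below a fixed constant, we can try all committees. So we may assume that $K$ is as large as we wish.

Consider coverage first. For $t\ge1$, Theorem 8 gives ratio $1-f_\lambda(t)-1/K$. For $t<1$, observe that $z(S)$ is the rank of $S\times\{1,\dots,C\}$ in a transversal matroid. Thus $z$ is monotone and submodular, and Algorithm GM has ratio $1-1/e=1-f_\lambda(1)$ by the theorem of Nemhauser, Wolsey and Fisher [10]; compare [13, Theorem 13]. Theorem 5(b) gives the matching hardness, with $K$ arbitrarily large.

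The total truncated Borda satisfaction lies between $m-P=m(1-t/K)$ and $m$ times the number of covered voters. Hence both bounds carry over as $K\to\infty$. ∎

## 5 Summary

We have shown that, in the settings below, the weaker guarantees for the Monroe rule are a consequence of its equal constituencies. The table gives the approximation error, that is, one minus the ratio. The first two columns of results are optimal unless $\mathrm P=\mathrm{NP}$. The last column recalls known guarantees.

| Setting | Monroe | Fixed rational slack $\varepsilon>0$ | Chamberlin–Courant |
|---|---|---|---|
| Complete ballots, Borda, $m\ge K^2$ | $\Theta(\log K/K)$ | $\Theta(\log(1/\varepsilon)/K)$ for small $\varepsilon$ | at most $1/(K+1)$ [9] |
| Truncated ballots, coverage, $P\ge K$, fixed rational $t\ge1$ | $1/(et)$ | $f_{1+\varepsilon}(t)$ | at most $e^{-t}$ [12] |

In both settings, the asymptotic gap comes from insisting on exact equality. Any fixed positive slack restores an error of order $1/K$ for complete ballots, and exponential decay in $t$ for truncated ones.

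Three questions remain open. First, we do not know the optimal constant in front of $\ln K/K$, and we have not tried to optimize the one in Theorem 3. Second, the approximation threshold for ballots shorter than the committee is undetermined. Third, our slack only bounds constituencies from above. It would be interesting to know whether error $O(\log(1/\varepsilon)/K)$ is still achievable for $m\ge K^2$ when each of the $K$ constituencies must also contain at least $(1-\varepsilon)n/K$ voters.
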